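# Exact Tauberian Bounds for Entropic Moments and the Limits of the Tail Index on Countable Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributions on a countably infinite alphabet are sorted into domains of attraction by a tail index built from their entropic moments. Suppose that this index, divided by a regularly varying function of index in $[0,1)$, has all its limit points between two positive constants. Explicit bounds are derived for the total probability of the rare letters, with no regularity condition on the distribution. When the normalizing function diverges, the bounds are best possible for every pair of constants, and they are attained by distributions whose probabilities cluster on a geometric progression. The underlying analytic result is Karamata's Tauberian theorem with best constants, for a Laplace transform whose normalized lower and upper limits differ. As an application, all possible sets of limit points of the tail index are found. The minimal bounded ones arise exactly when the ratio of consecutive probabilities converges to a limit less than one. Among distributions with a bounded tail index and a given exponential rate of decay, the geometric law has both the largest lower limit and the smallest upper limit.

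**Keywords:** entropic moments, tail index, domains of attraction, Karamata's Tauberian theorem, best constants, geometric distribution.

**Mathematics Subject Classification:** 40E05, 60E05, 62G32.

## 1. INTRODUCTION

A theory of domains of attraction should say which limiting behaviors can occur and what each of them reveals about the underlying distribution. This article takes up both questions for the tail index on an alphabet. The answers come from one extremal property of geometric progressions, which governs thick tails as well as thin ones.

Let $\mathbf p=\{p_k;k\ge1\}$, with $p_1\ge p_2\ge\cdots>0$, be a probability distribution on a countably infinite alphabet. For an integer $r\ge1$ put

$$\zeta_v=\sum_{k\ge1}p_k(1-p_k)^v,\qquad \tau_{r,n}=n^r\sum_{k\ge1}p_k^r(1-p_k)^n,\qquad D_n=\sum_{v=0}^{n-1}\zeta_v. \tag{1}$$

The $\zeta_v$ are the entropic moments, and $\tau_n=\tau_{1,n}=n\zeta_n$ is the tail index. In an iid sample of size $n$, $\zeta_n$ is the expected missing probability and $D_n$ is the expected number of distinct letters.

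Zhang [14] defined domains of attraction through the behavior of $\tau_n$. That paper shows that $\limsup\tau_n\ge e^{-1}$ on every infinite alphabet, and that $\tau_n$ oscillates when the tail is geometric. Molchanov, Zhang and Zheng [10] found the order of growth of $\tau_{r,n}$ under five regularity conditions on $\mathbf p$, and described the periodic behavior in the geometric case. These results mostly lead from the distribution to the moments. Inference about a tail from its entropic moments, as in [13], needs the opposite direction.

Two classical answers are available in that direction. If a normalized Laplace transform converges, Karamata's theorem gives the asymptotics of the measure; see [1], and [4, 6] for occupancy problems. If the normalized transform only stays between two positive constants, the theorem of de Haan and Stadtmüller [5] gives the order of magnitude of the measure. The remainder theorems of Freud and Korevaar [8, Ch. VII] give the order of the error when a rate of convergence is known. None of these results gives the best bounds that correspond to two prescribed constants, and those bounds do not appear to have been found before.

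They are obtained here. The main results are as follows.

1. For $0<a<b<\infty$, the hypothesis that the limit points of a normalized Laplace transform lie in $[a,b]$ is converted into best possible bounds on the monotone function being transformed (Propositions 1 and 2). The extremal function is a geometric staircase, unique up to scaling. Theorem 1 applies this to $\tau_{r,n}$ and $D_n$, for regularly varying normalizations of index less than one.

2. The set of limit points of $\tau_{r,n}$ is an interval, and the intervals that occur are listed completely (Theorem 2). The minimal bounded ones occur exactly when $p_{k+1}/p_k$ converges to a limit in $[0,1)$.

3. When $\tau_{r,n}$ is bounded, its lower and upper limits give sharp bounds on the limit points of $p_k^{1/k}$ (Theorem 3).

The nearest precedent for the second result is due to Bogachev, Gnedin and Yakubovich [2]. They characterized, by a condition on ratios of probabilities, when the variance of the number of distinct letters has a finite limit.

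The method owes much to classical work. Proposition 1 is an analogue, with infinitely many constraints, of the Chebyshev–Markov–Stieltjes inequalities [9], and it rests on counting sign changes [7]. Here both counts are infinite, so the loss of one sign change is not in itself a contradiction. The main step is to show that a single loss can be reproduced at a positive proportion of all scales.

Theorem 3 also uses a periodic inequality, Proposition 3. Inequalities of that kind, and their proof by counting zeros, belong to the theory of optimal quadrature [11, 12, 15]; see [3] for a related result on the Gaussian kernel. A proof is included, but no novelty is claimed for that proposition.

Section 2 contains the Tauberian results, and Section 3 specializes them. Section 4 treats the limits of the tail index. The two longer proofs are in Section 5.

## 2. TAUBERIAN ANALYSIS OF ENTROPIC MOMENTS

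### 2.1. Conditions and Notation

Fix $\rho\in(-1,0)\cup(0,\infty)$. A function $U:(0,\infty)\to[0,\infty)$ is called *admissible* if it satisfies two conditions.

(C1) $U$ is non-decreasing if $\rho>0$, and non-increasing if $\rho<0$.

(C2) The transform $\widehat U(t)=t\int_0^\infty e^{-tx}U(x)\,dx$ is finite for every $t>0$.

For $0<q<1$ put $h=\log(1/q)$ and define

$$G_q(x)=\sum_{k\in\mathbb Z:\ q^k\le x}q^{\rho k},\qquad \varphi(y)=y^\rho e^{-y},\qquad\text{if }\rho>0,$$

$$G_q(x)=\sum_{k\in\mathbb Z:\ q^k> x}q^{\rho k},\qquad \varphi(y)=y^\rho(1-e^{-y}),\qquad\text{if }\rho<0.$$

The staircase $G_q$ is admissible, and

$$t^\rho\,\widehat G_q(t)=\sum_{k\in\mathbb Z}\varphi(tq^k)=:\Phi_q(t).$$

Since $\Phi_q(qt)=\Phi_q(t)$, one may define

$$m(q)=\min_{t>0}\Phi_q(t),\qquad M(q)=\max_{t>0}\Phi_q(t).$$

For $w>0$ let

$$A=\frac{w\,q^{|\rho|}}{1-q^{|\rho|}},\qquad B=\frac{w}{1-q^{|\rho|}}. \tag{2}$$

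These are the infimum and the supremum of $wx^{-\rho}G_q(x)$. They are also the two one-sided limits of $wG_q$ at $x=1$. Note that $B-A=w$ and $A/B=q^{|\rho|}$.

The uniform convergence theorem and Potter's bounds for regularly varying functions [1, Theorems 1.5.2 and 1.5.6] are used freely.

### 2.2. Main Results

**Lemma 1.** *The functions $m$ and $M$ are continuous, and $0<m<M$. As $q\to0$, $m(q)\to0$ and $M(q)\to\max\varphi$. As $q\to1$,*

$$m(q)\sim M(q)\sim\frac{|\Gamma(\rho)|}{h},\qquad M(q)-m(q)\sim\frac4h\,\Big|\Gamma\Big(\rho+\frac{2\pi i}{h}\Big)\Big|. \tag{3}$$

*Proof.* For some $\epsilon>0$ one has $\varphi(y)\le C\min(y,1/y)^\epsilon$. This gives continuity. It also shows that, as $q\to0$, $\Phi_q-\varphi\to0$ uniformly on the period $[q^{1/2},q^{-1/2}]$, which gives the limits at zero.

The Fourier series of $\Phi_q$ in the variable $\log t$ is

$$\Phi_q(t)=\frac{\operatorname{sgn}\rho}{h}\sum_{j\in\mathbb Z}\Gamma\Big(\rho+\frac{2\pi ij}{h}\Big)\,t^{-2\pi ij/h}. \tag{4}$$

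The Gamma function has no zeros, so $\Phi_q$ is not constant. Stirling's formula, $|\Gamma(\rho+iy)|\sim\sqrt{2\pi}\,|y|^{\rho-1/2}e^{-\pi|y|/2}$, gives (3). □

**Proposition 1.** *Let $0<q<1$ and $w>0$. Let $U$ be admissible, and suppose that*

$$w\,m(q)\le t^\rho\,\widehat U(t)\le w\,M(q)\qquad\text{for all }t>0. \tag{5}$$

*Then*

$$A\le x^{-\rho}\,U(x\pm)\le B\qquad\text{for all }x>0. \tag{6}$$

*If one of these inequalities is an equality at a single point $x_0$, then $U(x)=wx_0^\rho\,G_q(x/x_0)$ for all $x\notin x_0q^{\mathbb Z}$.*

The proof is deferred to Section 5.1.

**Lemma 2.** *The ratio $M/m$ is a decreasing bijection of $(0,1)$ onto $(1,\infty)$. If $\rho>0$, then $m$ and $M$ are increasing bijections of $(0,1)$ onto $(0,\infty)$ and $((\rho/e)^\rho,\infty)$, respectively.*

*Proof.* By Lemma 1 it suffices to prove injectivity. Suppose that

$$[w'm(q'),\,w'M(q')]\subset[wm(q),\,wM(q)].$$

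Proposition 1, applied to $U=w'G_{q'}$, gives $A\le A'$ and $B'\le B$, where $A',B'$ correspond to $(q',w')$.

If $M/m$ takes the same value at $q$ and $q'$, the two intervals can be made equal. Then $A/B=A'/B'$, so $q=q'$.

If $m(q)=m(q')$ or $M(q)=M(q')$, take $w=w'=1$. One interval contains the other, say as displayed above. Both quantities in (2) increase strictly with $q$, so $q\le q'\le q$. □

Consequently, for $0<a<b<\infty$ the equations

$$w\,m(q)=a,\qquad w\,M(q)=b \tag{7}$$

have a unique solution $(q,w)$. The numbers $q,w,A,B$ given by (7) and (2) will be called the *constants of* $(a,b,\rho)$.

**Proposition 2.** *Let $U$ be admissible, and let $Q$ be regularly varying at infinity with index $-\rho$. Suppose that all limit points of $\widehat U(t)/Q(t)$, as $t\to\infty$, lie in $[a,b]$, where $0<a<b<\infty$. Let $q,w,A,B$ be the constants of $(a,b,\rho)$. Then all limit points of $U(x\pm)/Q(1/x)$, as $x\to0$, lie in $[A,B]$.*

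*If $A$ or $B$ is the limit along a sequence $x_n\to0$, then $U(x_nx)/Q(1/x_n)\to wG_q(x)$ for every $x\notin q^{\mathbb Z}$.*

*Proof.* Take any sequence $x_n\to0$ and put $U_n(x)=U(x_nx)/Q(1/x_n)$. For each $t>0$, the limit points of $\widehat U_n(t)=\widehat U(t/x_n)/Q(1/x_n)$ lie in $[at^{-\rho},bt^{-\rho}]$. Monotonicity gives $U_n(x)\le e\,\widehat U_n(1/x)$. By Helly's theorem, every subsequence therefore has a further subsequence that converges pointwise to a monotone function $U_\infty$.

The transforms converge along it, by dominated convergence. If $\rho>0$, use the bound $U_n(x)\le\widehat U_n(t/2)e^{tx/2}$. If $\rho<0$, Potter's bounds give $U_n(x)\le Cx^{\rho-\epsilon}$ on $(0,1]$ for large $n$, with $\rho-\epsilon>-1$, while $U_n(x)\le U_n(1)$ for $x\ge1$.

Thus $U_\infty$ satisfies (5). Along the subsequence, the limit points of $U_n(1\pm)$ lie between $U_\infty(1-)$ and $U_\infty(1+)$. Both assertions now follow from Proposition 1 with $x_0=1$. □

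The choice $U=wG_q$ and $Q(t)=t^{-\rho}$ shows that neither $A$ nor $B$ can be improved. For $\rho>0$ the same proof applies with $t\to0$ and $x\to\infty$, which is the other usual form of Karamata's theorem.

**Theorem 1.** *Let $R$ be regularly varying at infinity with index $\alpha\in[0,1)$, and let $0<a<b<\infty$.*

(i) *Suppose that all limit points of $\tau_{r,n}/R(n)$ lie in $[a,b]$. Let $q,w,A,B$ be the constants of $(a,b,r-\alpha)$. Then, as $x\to0$, all limit points of*

$$\frac{1}{x^rR(1/x)}\sum_{k:\ p_k\le x}p_k^r \tag{8}$$

*lie in $[A,B]$. The same holds with $p_k<x$ in the sum. Moreover, $\liminf p_{k+1}/p_k\ge q$.*

(ii) *Suppose that $\alpha>0$ and that all limit points of $D_n/R(n)$ lie in $[a,b]$. Let $q,w,A,B$ be the constants of $(a,b,-\alpha)$. Then all limit points of $k/R(1/p_k)$ lie in $[A,B]$.*

(iii) *Suppose that $R(t)\to\infty$. In each of* (i) *and* (ii) *there is a distribution satisfying the hypothesis for which both $A$ and $B$ are limit points and $\liminf p_{k+1}/p_k=q$.*

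*Proof.* Put $\lambda_k=-\log(1-p_k)$, so that $\lambda_k\sim p_k$.

(i) Take $U(x)=\sum_{\lambda_k\le x}p_k^r$ and $Q(t)=t^{-r}R(t)$. Then $\widehat U(t)=\sum_kp_k^r(1-p_k)^t$. This is monotone in $t$, so the hypothesis extends from integers to real $t$. Proposition 2 gives the bounds on (8).

Suppose that $p_{k+1}\le\theta p_k$ infinitely often, for some $\theta\in(0,1)$. For such $k$, the sums of $p_i^r$ over $p_i<p_k$ and over $p_i\le\theta p_k$ coincide. Hence $A\le B\theta^{r-\alpha}$, that is, $\theta\ge q$.

(ii) Take $U(x)=\#\{k:\lambda_k>x\}$ and $Q=R$. Then $\widehat U$ is monotone, $\widehat U(n)=D_n$, and $U(\lambda_k+)<k\le U(\lambda_k-)$. Proposition 2 applies again.

(iii) For each $j\ge j_0$, take $n_j=\lfloor wR(q^{-j})\rfloor$ letters of probability $q^j$. If $j_0$ is large, their total probability is less than one. Give the remainder to one further letter. Clearly $\liminf p_{k+1}/p_k=q$.

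As $j\to\infty$, $n_{j+i}/R(q^{-j})\to wq^{-\alpha i}$ for each $i\in\mathbb Z$. By Potter's bounds these ratios are at most $Cq^{-\alpha i-\epsilon|i|}$, with $\epsilon>0$ as small as desired. By dominated convergence, the normalized quantity in the hypothesis equals $w\Phi_q(n)+o(1)$, so the hypothesis holds.

In the same way, (8) tends to $B$ along $x=q^j$, and its left limits at these points tend to $A$. In (ii), the last and the first index $k$ with $p_k=q^j$ give the limits $B$ and $A$. □

The last assertion of part (i) shows that a positive lower bound on $p_{k+1}/p_k$, which is assumed in condition (A1) of [10], is forced by the moments themselves.

## 3. CLASSES OF TAILS

### 3.1. Power Tails

With $R(n)=n^\alpha$ and $0<\alpha<1$, Theorem 1(ii) turns bounds on $D_n/n^\alpha$ into the best possible bounds on $kp_k^\alpha$.

**Example 1.** Let $\alpha=1/2$ and $q=1/4$. By (4), $\Phi_q$ deviates from its mean by a relative amount of about $2.51\times10^{-4}$ in each direction. Hence, if

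$$\Big|\frac{D_n}{c\sqrt n}-1\Big|\le2.5\times10^{-4}\qquad\text{for all large }n,$$

then the limit points of $k\sqrt{p_k}$ lie in $[w,2w]$, where $w=c\log2/\sqrt\pi$. With the tolerance $2.52\times10^{-4}$, both endpoints can occur. This small an uncertainty in $D_n$ therefore allows $k^2p_k$ to oscillate by a factor of four.

### 3.2. Tails between Power and Exponential

For the super power-decaying, sub-exponential and near-exponential classes of [10], the rate of divergence of $\tau_{r,n}$ is slowly varying. Theorem 1(i) and (iii) apply to all these rates with $\alpha=0$. The best constants depend only on $a$, $b$ and $r$, so they are the same for all three classes.

### 3.3. Nearly Convergent Moments

Fix $a$ and let $b=a(1+\varepsilon)$ with $\varepsilon\to0$. By (3) and Stirling's formula, $h\sim\pi^2/\log(1/\varepsilon)$. Both $A$ and $B$ tend to Karamata's constant $a/\Gamma(1+\rho)$, and

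$$\frac BA=1+\frac{\pi^2|\rho|+o(1)}{\log(1/\varepsilon)}.$$

The logarithmic order agrees with classical remainder theory [8]. Equations (2) and (7) give the exact value for each $\varepsilon$.

## 4. LIMITS OF THE TAIL INDEX

Fix $r\ge1$ and take $\rho=r$. Extend $m$ and $M$ to $[0,1]$ by

$$m(0)=0,\qquad M(0)=(r/e)^r,\qquad m(1)=M(1)=\infty.$$

Write $\underline\tau=\liminf\tau_{r,n}$ and $\overline\tau=\limsup\tau_{r,n}$. These limits do not change if $n$ in (1) is replaced by a real variable $t$. Since $\tau_{r,n+1}\le(1+1/n)^r\tau_{r,n}$, the set of limit points is the whole interval $[\underline\tau,\overline\tau]$.

**Lemma 3.** *Suppose that $wm(q)\le\underline\tau\le\overline\tau\le wM(q)$ for some $q\in(0,1)$ and $w>0$. Then $w\ge1$ and*

$$q\le\liminf\frac{p_{k+1}}{p_k}\le\limsup\frac{p_{k+1}}{p_k}\le\Big(\frac{B-1}{A+1}\Big)^{1/r}. \tag{9}$$

*In particular, $p_{k+1}/p_k\to q$ if $w=1$.*

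*Proof.* Put $V_k=\sum_{i\ge k}p_i^r$. Theorem 1(i) with $R\equiv1$ gives

$$\limsup V_k/p_k^r\le B,\qquad \liminf V_{k+1}/p_k^r\ge A.$$

The two ratios differ by exactly one. Hence $w=B-A\ge1$, and their limit points lie in $[A+1,B]$ and $[A,B-1]$, respectively. Now (9) follows from

$$\Big(\frac{p_{k+1}}{p_k}\Big)^r=\frac{V_{k+1}/p_k^r}{V_{k+1}/p_{k+1}^r}.$$

If $w=1$, then $(B-1)/(A+1)=A/B=q^r$. □

**Lemma 4.** *Suppose that $d_k=1/\log(p_k/p_{k+1})$ is finite for large $k$ and that $d_{k+1}-d_k\to0$. Then*

$$\underline\tau=m\big(\liminf p_{k+1}/p_k\big),\qquad \overline\tau=M\big(\limsup p_{k+1}/p_k\big).$$

*Proof.* Consider a subsequence of indices $k$ along which $p_{k+1}/p_k\to q\in[0,1]$. Along it, $p_{k+i+1}/p_{k+i}\to q$ for each fixed $i\in\mathbb Z$. It suffices to show that the minimum and the maximum of $\tau_{r,t}$ over $1/p_k\le t\le1/p_{k+1}$ tend to $m(q)$ and $M(q)$.

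If $q=1$, then for each $i$ the term of index $k+i$ tends to $e^{-1}$ uniformly in $t$. The minimum therefore tends to infinity.

Let $q<1$. Choose $k_0$ beyond which $|d_{j+1}-d_j|\le1/2$. The terms of index below $k_0$ tend to zero. For the others, $d_{k+i}\le C+|i|/2$. This gives $tp_{k+i}\le C'i^{-2}$ for $i\ge1$ and $tp_{k+i}\ge i^2/C'$ for $i\le-1$. The term of index $k+i$ is thus $O(1/(1+i^2))$, uniformly in $k$ and $t$.

If $0<q<1$, dominated convergence gives $\tau_{r,t}-\Phi_q(tp_k)\to0$ uniformly, and in the limit $tp_k$ covers a full period. If $q=0$, it gives $\tau_{r,t}=\varphi(tp_k)+\varphi(tp_{k+1})+o(1)$, and the smaller of these two terms tends to zero uniformly. The choices $t=r/p_k$ and $t=(p_kp_{k+1})^{-1/2}$ then give the two extreme values. □

**Theorem 2.** *Let $r\ge1$ be an integer.*

(i) *An interval is the set of limit points of $\tau_{r,n}$ for some distribution on an infinite alphabet if and only if it has the form*

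$$[\,m(q_1),\,M(q_2)\,],\qquad 0\le q_1\le q_2\le1. \tag{10}$$

(ii) *For $0\le q<1$, the set of limit points is $[m(q),M(q)]$ if and only if $p_{k+1}/p_k\to q$.*

*Proof.* (i) At $t=r/p_k$ the term of index $k$ tends to $(r/e)^r$, so $\overline\tau\ge M(0)$. By Lemma 2 there are unique $q_1,q_2\in[0,1]$ with $\underline\tau=m(q_1)$ and $\overline\tau=M(q_2)$.

Suppose that $q_2<q_1$, and take $q$ strictly between them. Then $m(q)<\underline\tau\le\overline\tau<M(q)$. Lemma 3 gives $p_{k+1}/p_k\to q$, and Lemma 4 then gives $\underline\tau=m(q)$. This contradiction proves $q_1\le q_2$.

Conversely, let $q_1\le q_2$. Choose positive numbers $d_k$ with $d_{k+1}-d_k\to0$ such that $e^{-1/d_k}$ has lower limit $q_1$ and upper limit $q_2$. Set $p_{k+1}=p_ke^{-1/d_k}$. Since $d_k=o(k)$, this sequence is summable and can be normalized. Lemma 4 gives (10).

(ii) Sufficiency follows from Lemma 4. For $q>0$, necessity follows from Lemma 3. For $q=0$, suppose that $p_{k+1}/p_k\to\theta>0$ along a subsequence. The terms of indices $k$ and $k+1$ at $t=r/p_k$ give $\overline\tau\ge\varphi(r)+\varphi(r\theta)>M(0)$. □

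In the case of part (ii), the two numbers $\underline\tau$ and $\overline\tau$, for a single order $r$, already force the tail to be asymptotically geometric. Inequality (9) bounds the ratios explicitly when the interval is nearly minimal.

**Example 2.** Let $r=1$. Among all distributions with $\liminf\tau_n=a\in(0,\infty)$, the smallest value of $\limsup\tau_n-\liminf\tau_n$ is exactly $M(m^{-1}(a))-a$. By (3) and (4), this equals

$$(8\pi+o(1))\,a^{3/2}e^{-\pi^2a},\qquad a\to\infty.$$

For $q=1/2$, the numbers $m(q)$ and $M(q)$ are approximately $1/\log2\mp1.43\times10^{-5}$. Hence no distribution satisfies $|\tau_n-1/\log2|\le1.4\times10^{-5}$ for all large $n$.

The parameters $q_1$ and $q_2$ in (10) also control the rate of decay of $\mathbf p$. To see this, put $K_r(u)=\exp(ru-e^u)$.

**Proposition 3.** *Let $F(u)=\sum_xK_r(u-x)$, where $x$ runs over a $T$-periodic multiset with $N\ge1$ points per period. Then*

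$$\min F\le m(e^{-T/N}),\qquad \max F\ge M(e^{-T/N}).$$

The proof is deferred to Section 5.2.

**Theorem 3.** *Suppose that $\tau_{r,n}$ is bounded, and let* (10) *be its set of limit points. Then*

$$q_1\le\liminf p_k^{1/k}\le\limsup p_k^{1/k}\le q_2. \tag{11}$$

*For any $0\le q_1\le q_2<1$, some such distribution gives equality at both ends. In particular, if $\tau_{r,n}$ is bounded and $p_k^{1/k}\to q\in(0,1)$, then $\underline\tau\le m(q)$ and $\overline\tau\ge M(q)$, and the geometric law with ratio $q$ attains both bounds.*

*Proof.* Put $x_k=-\log\lambda_k$ and $F(u)=\sum_kK_r(u-x_k)$. Since $\lambda_k\sim p_k$, the lower and upper limits of $F$ at $+\infty$ are $\underline\tau$ and $\overline\tau$. As $\overline\tau<\infty$, the number of points $x_k$ in a unit interval is at most some constant $C$.

Fix $\varepsilon>0$. Choose $u_0$ such that $\underline\tau-\varepsilon\le F\le\overline\tau+\varepsilon$ on $[u_0,\infty)$. Choose $L\ge1$ such that, for any multiset with at most $C$ points in each unit interval, the points at distance at least $L$ from $u$ contribute at most $\varepsilon$ to $\sum_xK_r(u-x)$.

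For large $T$, form two $T$-periodic multisets by repeating the points $x_k$ that lie in

$$[u_0-L,\ u_0+T+L]\qquad\text{and}\qquad[u_0+L,\ u_0+T-L],$$

respectively. On $[u_0,u_0+T]$, and hence everywhere, the first periodic sum is at least $\underline\tau-2\varepsilon$ and the second is at most $\overline\tau+2\varepsilon$.

For $T=x_k$, each multiset has $N=k+O(1)$ points per period, so $e^{-T/N}=p_k^{1/k}+o(1)$. Apply Proposition 3, let $k\to\infty$, and then let $\varepsilon\to0$. This gives

$$m\big(\liminf p_k^{1/k}\big)\ge\underline\tau,\qquad M\big(\limsup p_k^{1/k}\big)\le\overline\tau,$$

which is (11).

For equality, use the construction in Theorem 2(i). Hold $e^{-1/d_k}$ constant on successive stretches, at values that approach $q_1$ and $q_2$ alternately. If each stretch is long enough, then at its end $p_k^{1/k}$ is as close as desired to the value held. □

## 5. APPENDICES

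Both proofs use Descartes' rule of signs for Laplace transforms [7], in the following form. Let $\sigma$ be a finite signed measure on a compact interval. Suppose that the interval can be divided into $n+1$ consecutive subintervals, possibly single points, on each of which $\sigma\ge0$ or $\sigma\le0$. Then $t\mapsto\int e^{-tx}\sigma(dx)$ changes sign at most $n$ times.

### 5.1. Proof of Proposition 1

For a measurable function $f$ with $\|f\|=\sup_xx^{-\rho}|f(x)|<\infty$, put

$$\mathcal Tf(t)=t^{\rho+1}\int_0^\infty e^{-tx}f(x)\,dx,\qquad \mathcal D_cf(x)=c^\rho f(x/c).$$

Then $\mathcal T\mathcal D_cf(t)=\mathcal Tf(ct)$. In particular, hypothesis (5) is invariant under every dilation $\mathcal D_c$. It also implies $\|U\|<\infty$, since $U(x)\le e\,\widehat U(1/x)$.

Call the intervals $I_k=(q^{k+1},q^k)$, $k\in\mathbb Z$, *cells*. Choose a minimum point $t_0$ of $\Phi_q$ and a maximum point $t_1\in(t_0,t_0/q)$. Define $t_j$ for all $j\in\mathbb Z$ by $t_{j+2}=t_j/q$. With $\theta=q^{\rho+1}<1$, the contribution of $I_k$ to $\mathcal Tf(t_j)$ is at most

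$$\|f\|\int_{t_jI_k}y^\rho e^{-y}\,dy\le C\,\|f\|\,\theta^{|k-\lfloor j/2\rfloor|} \tag{12}$$

in absolute value. Put

$$S=U-wG_q,\qquad S_0(x)=\frac{w\,(m(q)+M(q))}{2\,\Gamma(1+\rho)}\,x^\rho-wG_q(x),\qquad \eta=\frac{w\,(M(q)-m(q))}{2}>0.$$

By (5),

$$(-1)^j\,\mathcal TS(t_j)\ge0,\qquad (-1)^j\,\mathcal TS_0(t_j)=\eta\qquad(j\in\mathbb Z). \tag{13}$$

On each cell $G_q$ is constant, so $S$ and $S_0$ are monotone there, in the same direction. Also $\mathcal D_qG_q=G_q$ and $\mathcal D_qS_0=S_0$.

**Claim.** *Either $S$ vanishes on every cell, or $S$ takes both strictly positive and strictly negative values on every cell.*

The proposition follows from the claim. In the first case, $U=wG_q$ off $q^{\mathbb Z}$. In the second case, if $\rho>0$, then $wG_q$ equals $A$ on $I_0$ and $B$ on $I_{-1}$, and monotonicity gives

$$A<U(1-)\le U(1+)<B.$$

If $\rho<0$, the two values are interchanged, and $A<U(1+)\le U(1-)<B$. This proves (6) and the equality statement at $x_0=1$. For general $x_0$, apply the result to $\mathcal D_{1/x_0}U$.

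Suppose now that the claim is false. After a dilation by a power of $q$, one may assume that $S$ does not take both signs on $I_0$. Since $S$ is monotone on cells and does not vanish on all of them, some cell $I_l$ contains a non-degenerate compact interval $E$ on which $|S|\ge\delta>0$. The case $l=0$ is allowed.

*Step 1. An approximation.* The sequences $(\mathcal T\psi(t_j))_{j\in\mathbb Z}$, with $\psi$ bounded and supported in $E$, are dense in $c_0(\mathbb Z)$. Indeed, suppose that $(c_j)\in\ell^1$ annihilates all of them. Then

$$g(x)=\sum_jc_j\,t_j^{\rho+1}e^{-t_jx}$$

vanishes on $E$. This function is analytic for $\operatorname{Re}x>0$, so it vanishes identically. The uniqueness theorem for Laplace transforms gives $c_j=0$ for all $j$, and density follows from the Hahn–Banach theorem.

Let $f_0$ equal $S_0$ on $I_0\cup I_l$ and zero elsewhere. By (12), $(\mathcal Tf_0(t_j))_j\in c_0(\mathbb Z)$. Hence there is a bounded $\psi$, supported in $E$, such that

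$$|\mathcal T(\psi-f_0)(t_j)|\le\eta/4\qquad(j\in\mathbb Z). \tag{14}$$

*Step 2. Localization.* Fix $L$ with $L\delta>2\sup|\psi|$. For an integer $N>2|l|$, let $\chi$ be the function equal to $\chi_k=(1-|k|/N)_+$ on $I_k$. Put

$$W=\psi-f_0+L\chi S.$$

This function is supported in the cells with $|k|<N$. By (12),

$$\big|\mathcal T(\chi S)(t_j)-\chi_{\lfloor j/2\rfloor}\,\mathcal TS(t_j)\big|\le C'\|S\|/N$$

uniformly in $j$. In view of (13) and (14), $N$ can be fixed so large that

$$(-1)^j\,\mathcal TW(t_j)\ge-\eta/2\qquad(j\in\mathbb Z). \tag{15}$$

On $I_0\cup I_l$ one has $\chi\ge1/2$, so $S_0+W=\psi+L\chi S$ has the same sign as $S$ at every point. On every other cell, $S_0+W=S_0+L\chi S$ is monotone. Thus $S_0+W$ changes sign at most once in each cell, and it does not change sign in $I_0$.

*Step 3. Repetition.* By (12), the sequence $\mathcal TW(t_j)$ is absolutely summable. Choose an integer $P\ge2N$ with $\sum_{|j|\ge P}|\mathcal TW(t_j)|\le\eta/4$, and put

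$$S^*=S_0+\sum_{n\in\mathbb Z}\mathcal D_{q^{nP}}W.$$

The copies of $W$ have disjoint supports, so $\|S^*\|<\infty$. Because $\mathcal D_qS_0=S_0$, the function $S^*$ changes sign at most once in each cell, and it does not change sign in any cell $I_{nP}$.

For each $j$, at most one of the indices $j-2nP$ lies in $(-P,P)$. Therefore (13) and (15) give

$$(-1)^j\,\mathcal TS^*(t_j)=\eta+\sum_n(-1)^j\,\mathcal TW(t_{j-2nP})\ge\eta/4\qquad(j\in\mathbb Z). \tag{16}$$

*Step 4. Counting.* For an integer $J\ge1$, let $S_J^*$ be the restriction of $S^*$ to the $JP$ cells with $0\le k<JP$. Each cell can be divided into two intervals on which $S^*$ does not change sign, and $J$ of the cells need only one. By Descartes' rule, $\mathcal TS_J^*$ has fewer than $2JP-J$ sign changes.

On the other hand, by (12) there is an integer $C_1$, independent of $J$, such that

$$|\mathcal T(S^*-S_J^*)(t_j)|<\eta/4\qquad\text{for }C_1\le j\le2JP-C_1.$$

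By (16), $\mathcal TS_J^*$ has at least $2JP-2C_1$ sign changes. For $J>2C_1$ the two counts are incompatible. This proves the claim and the proposition. □

### 5.2. Proof of Proposition 3

A smooth $T$-periodic function $f$ is said to *alternate $2N$ times* if there are points $u_j$, $j\in\mathbb Z$, such that

$$u_j\le u_{j+1},\qquad u_j<u_{j+2},\qquad u_{j+2N}=u_j+T,\qquad (-1)^jf(u_j)\ge0,$$

and $f'(u_j)=0$ whenever $u_j=u_{j+1}$. A double zero may thus be counted as two points.

**Lemma 5.** *Let $\sigma\ne0$ be a $T$-periodic signed measure, consisting of a constant multiple of Lebesgue measure and at most $n$ atoms of each sign per period. If $K_r*\sigma$ alternates $2N$ times, then $N\le n$. The same holds for the reflected kernel $K_r(-u)$.*

*Proof.* Put $f_i=K_{r+i}*\sigma$. The Fourier transform of $K_{r+i}$ is a Gamma function and has no zeros, so $f_i$ is a nonzero periodic analytic function. Moreover,

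$$\big(e^{-(r+i)u}f_i(u)\big)'=-e^{-(r+i)u}f_{i+1}(u).$$

If $u_j<u_{j+1}$, then $(-1)^je^{-ru}f_0(u)$ passes from a non-negative to a non-positive value without being constant. Hence $(-1)^jf_1>0$ somewhere in $(u_j,u_{j+1})$. If $u_j=u_{j+1}$, then $f_1(u_j)=0$. So $f_1$ alternates $2N$ times at distinct points. Repeating the argument shows that $f_2$ takes strictly alternating signs at $2N$ points per period.

Restrict $\sigma$ to $J$ consecutive periods. The convolution of this restriction with $K_{r+2}$ keeps those strict signs, except within a bounded distance of the two ends. It therefore has at least $2NJ-C$ sign changes.

Up to a positive factor, this convolution is a Laplace transform in the variable $e^u$, of a measure with the same pattern of signs as the restriction. That measure has at most $2nJ$ sign changes, since one of the two signs is carried only by atoms. Descartes' rule gives $2NJ-C\le2nJ$ for all $J$, and so $N\le n$. Reflection gives the last assertion. □

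Consider the positive $T$-periodic measures that have mass $N$ and are supported on at most $N$ points per period. By compactness one of them, $\nu$, maximizes $c=\min F$, where $F=K_r*\nu$. It suffices to show that $\nu$ consists of $N$ equally spaced unit atoms, for then $c=m(e^{-T/N})$.

Let $X$ be the support of $\nu$, with $n\le N$ points per period, and let $Y$ be the set of minimum points of $F$. Each point of $Y$ is a double zero of $F-c$. By Lemma 5, $Y$ has at most $n$ points per period.

Vary the positions and the weights of the atoms, keeping the total mass fixed. If $n<N$, also allow a non-negative weight at one fixed point $x^*\notin X$. No allowed direction increases $F$ to first order at all points of $Y$. By the separation theorem there is a positive periodic measure $\omega$ on $Y$, of mass one per period, such that $H(x)=\int K_r(y-x)\,\omega(dy)$ satisfies

$$H=\gamma\ \text{ and }\ H'=0\ \text{ on }X,\qquad H(x^*)\le\gamma\ \text{ if }n<N, \tag{17}$$

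for some constant $\gamma$. Integrating against $\nu$ over a period gives $N\gamma=c$. The means of $F$ and $H$ are $N\Gamma(r)/T$ and $\Gamma(r)/T$. Since $F$ is not constant, $H-\gamma$ has positive mean.

The function $H-\gamma$ has $n$ double zeros per period. By Lemma 5, $\omega$ has at least $n$ atoms per period. Hence $Y$ has exactly $n$ points per period, and all of them are atoms of $\omega$.

Suppose that $H\le\gamma$ at some point outside $X$. That point, a point where $H>\gamma$, and the double zeros would make $H-\gamma$ alternate $2n+2$ times, contrary to Lemma 5. Thus $H>\gamma$ outside $X$, and (17) forces $n=N$.

The two measures now play symmetric roles. The function $f=F-c$ is non-negative with double zeros on $Y$, and $H-\gamma$ is non-negative with double zeros on $X$. Let $s$ be the smaller of the minimal gap of $X$ and the minimal gap of $Y$.

Suppose first that $s$ is the minimal gap of $X$. Then $\nu$ and its translate $\nu_s$ by $s$ have an atom at a common point. Choose $\beta>0$ so that this atom cancels in $\nu-\beta\nu_s$. The resulting measure has at most $N-1$ atoms of each sign per period.

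Consecutive points of $Y$ satisfy $y_j<y_j+s\le y_{j+1}$. The function $f(u)-\beta f(u-s)$ is non-positive at $y_j$ and non-negative at $y_j+s$, and it has a double zero wherever $y_j+s=y_{j+1}$. It therefore alternates $2N$ times, and Lemma 5 forces $\nu=\beta\nu_s$. Comparing masses gives $\beta=1$. Since $\nu$ is invariant under translation by its minimal gap, it consists of equally spaced unit atoms.

If $s$ is the minimal gap of $Y$, the same argument applied to $\omega$ and $H-\gamma$ gives $s=T/N$. The minimal gap of $X$ is at most $T/N$, so it also equals $s$, and the first case applies.

This proves the first inequality. For the second, minimize $c=\max F$ and let $Y$ be the set of maximum points. The inequality in (17) is reversed, $\gamma-H$ has positive mean, and the same argument applies to $c-F$ and $\gamma-H$. □
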